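# Decomposing Multi-dimensional Bayesian Network Classifiers: Intersections of Two Halfspaces in $\mathbb R^m$ Have Exponential Sign-rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a multi-dimensional Bayesian network classifier can be replaced by separate classifiers that are linear in a fixed, but otherwise arbitrary, transformation of its $m$ features. Consider two binary class variables that are joined by an arc, each with its own naive features. We prove that reproducing the decisions for either variable exactly, for all parameter values and all instances, requires dimension $2^{\Omega(\sqrt m)}$ for binary features and $2^{\Omega(m)}$ for Gaussian features. The underlying result is that intersections of two halfspaces have sign-rank $2^{\Omega(m)}$ over $\mathbb R^m$ and $2^{\Omega(\sqrt m)}$ over the Boolean cube. The best earlier bound known to us is $m^{\Omega(\log m)}$. It follows that the unbounded-error communication class $\mathrm{UPP}^{cc}$ is not closed under intersection.

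## 1 Introduction

In many classification problems an instance has to be given values for several class variables at once. Van der Gaag and De Waal (2006) proposed multi-dimensional Bayesian network classifiers for such problems. Part of their motivation was that the obvious alternative, a separate classifier for each class variable, misses the interactions between the classes.

This argument does not say how much is lost. The decision for a single class variable is just a function of the features, and a sufficiently rich one-dimensional classifier can represent it. If accuracy is measured per class variable, moreover, the marginal posteriors are all that is needed (Dembczyński *et al.*, 2012). The question is therefore how large the separate classifiers have to be. The same question applies to classifier chains, which decide the class variables one after another (Read *et al.*, 2021). Varando, Bielza and Larrañaga (2016) studied the expressive power of both schemes for Bayesian network components. We allow any component that is linear in a fixed transformation of the features. Following Nakamura *et al.* (2005), we measure its size by the dimension of that transformation.

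We show that a single arc between two binary class variables already forces a very large dimension. With $m$ binary features, divided equally over the two class variables, the joint classifier has $2m+3$ free parameters. Reproducing its decisions for either class variable, for all values of these parameters, takes dimension $2^{\Omega(\sqrt m)}$. The same holds for every other non-constant yes-or-no question about the pair of classes. With Gaussian features the bound is $2^{\Omega(m)}$. For a bounded number of binary class variables and naive binary features, we further determine the graphs for which quasi-polynomial dimension suffices.

The decision regions involved are intersections of two halfspaces, and our main task is to bound the dimension, or *sign-rank*, of this class. Minsky and Papert (1969) showed that such intersections cannot be represented by polynomials of bounded degree. Sherstov (2013a, 2013b) raised the bound to degree $\Omega(m)$ on the Boolean cube. His result already rules out small probability tables over the original features, but it does not cover other transformations. For arbitrary transformations, Bun, Mande and Thaler (2021) proved the bound $m^{\Omega(\log m)}$, which is the best that we know of. They presented it as a first step towards showing that the communication class $\mathrm{UPP}^{cc}$ of Babai, Frankl and Simon (1986) is not closed under intersection. Our bound establishes this non-closure.

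All our lower bounds concern exact reproduction of decisions. They do not bound the average error under a given distribution.

Section 2 fixes our notation, and Section 3 formalises the decomposition of a classifier. Section 4 contains the sign-rank bound and can be read independently of Section 3. In Section 5 we apply the bound to multi-dimensional classifiers. Section 6 lists the questions that remain.

## 2 Preliminaries

A *multi-dimensional classifier* is a Bayesian network $B$ over class variables $C_1,\dots,C_n$ and feature variables $F_1,\dots,F_m$. Its graph $G$ has no arc from a feature variable to a class variable. Every feature variable has a class parent, and every class variable has a feature child. We write $\Pi X$ for the parents of a variable $X$, so that
$$P_B=\prod_X \theta_{X\mid \Pi X}.$$
The features are *naive* if there are no arcs among them. The classifier is *fully tree-augmented* if the class variables and the feature variables each induce a directed tree. Unless stated otherwise, all variables take the values $\pm1$. All parameters are strictly positive.

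Given an instance $f$, that is, an assignment to the features, the classifier returns an assignment $c$ to the class variables that maximises $P_B(c,f)$. We call every such $c$ a *most probable assignment*. The *interaction graph* of $G$ is the undirected graph on the class variables in which two variables are adjacent if they are joined by an arc or have a feature child in common.

The *dimension* of a class of $\pm1$-valued functions on a domain $\Omega$ is the least $r$ for which there is a map $\varphi:\Omega\to\mathbb R^r$ with the following property. For every function $h$ in the class there is a $v\in\mathbb R^r$ such that $h(f)\langle v,\varphi(f)\rangle>0$ for all $f$ at which $h$ is defined. Nothing is assumed about the continuity or computability of $\varphi$. For a finite class on a finite domain, the dimension is the least rank of a real matrix with the prescribed signs, which explains the name sign-rank.

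We use the following result.

**Theorem 2.1** (Forster, 2002). *Let $U\subset\mathbb R^r$ be a finite set of at least $r$ vectors, any $r$ of which are linearly independent. Then there is an invertible matrix $A$ such that, for every unit vector $v$,*
$$\frac1{|U|}\sum_{u\in U}\Big\langle \frac{Au}{\|Au\|},v\Big\rangle^2=\frac1r .$$

Throughout, a lower bound $2^{\Omega(x)}$ means at least $2^{cx}$ for all $x\ge x_0$, where $c>0$ and $x_0$ are absolute constants.

## 3 Decomposing multi-dimensional classifiers

A decomposition replaces the joint decision by yes-or-no decisions about the class variables. We first define the cost of one such decision.

**Definition 3.1 (Dimension of a Question).** *A* question *is a function $g:\{\pm1\}^n\to\{\pm1\}$. A classifier $B$* answers *$g$ at the instance $f$ with the value $a$ if $g(c)=a$ for every most probable assignment $c$. The answers of $B$ form a partial function of $f$. We write $\dim(G,g)$ for the dimension of the class of these functions, as $B$ ranges over the classifiers with graph $G$.*

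Separate classifiers have to answer the questions $g=C_i$. So does the first member of a chain that commits to the class variables in turn. Output codes and nested dichotomies use other questions. Schemes that maximise a combination of real-valued scores over the class assignments make a joint decision, and are not decompositions in this sense.

If $n=1$, the log-odds of the class variable are linear in the indicators of the table entries. The dimension is then at most the number of these entries.

To construct classifiers with prescribed decisions, we use scores instead of probabilities.

**Lemma 3.2.** *Let $\Psi=\text{const}+\sum_X X\,\psi_X(\Pi X)$, where $X$ ranges over the variables of $G$ and the $\psi_X$ are real functions. Then there is a classifier with graph $G$ in which, for every instance $f$, every most probable assignment maximises $\Psi(\cdot,f)$. Its parameters can be taken arbitrarily close to $1/2$.*

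*Proof.* Put $\theta_{X\mid\Pi X}=\frac12\big(1+\varepsilon X\psi_X(\Pi X)\big)$ for a small $\varepsilon>0$. Then $\log P_B$ equals $\varepsilon\Psi+O(\varepsilon^2)$ up to an additive constant. There are finitely many assignments, so for small $\varepsilon$ every strict inequality between values of $\Psi$ also holds between the corresponding values of $P_B$. □

Now let $G_m$, for even $m$, be the graph with class variables $C_1\to C_2$ and $m$ naive features, half of which have $C_1$ and half of which have $C_2$ as their only parent. Let $s$ be a linear form in the features of $C_1$, and let $t$ be a linear form in those of $C_2$. The lemma applies to the score
$$\Psi=\tfrac12(C_1s+C_2t)-\Lambda(1+C_1)(1-C_2). \tag{1}$$
For large $\Lambda$ the assignment $(+,-)$ is never a maximiser. After subtracting $(t-s)/2$ from the other three scores, we obtain Table 1. The *lead* of an assignment is its score minus the best score of the other two.

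| $(C_1,C_2)$ | score | lead |
|---|---|---|
| $(+,+)$ | $s$ | $\min(s,\ s+t)$ |
| $(-,+)$ | $0$ | $\min(-s,\ t)$ |
| $(-,-)$ | $-t$ | $\min(-t,\ -t-s)$ |

Table 1: The three competing assignments for the score (1).

A question that is not constant on these three assignments singles out one of them. Answering it amounts to finding the sign of a minimum of two linear forms.

## 4 Bounding the sign-rank of two intersecting halfspaces

In this section we describe a finite family of intersections of two halfspaces and show that its sign-rank is exponential in the number of coordinates.

### 4.1 Defining the matrices

For an integer $k\ge1$, let $b=11k$ and
$$Q=\Big\{\sum_{p=1}^b2^{-p}e_p\ :\ e_1,\dots,e_b\in\{\pm1\}\Big\}.$$
The set $Q$ consists of the midpoints of the $2^b$ equal subintervals of $[-1,1]$. We call $e_1,\dots,e_b$ the *digits* of the number that they represent.

**Definition 4.1 (Wedge Matrix).** *Let $R$ be a real matrix with rows indexed by $(x,y)\in Q^k\times Q^k$ and columns indexed by $(w,z)\in Q^k\times Q^k$. Write $s=\langle w,x\rangle$ and $t=\langle z,y\rangle$. We call $R$ a* wedge matrix of order $k$ *if, for some fixed $\alpha\in\{0,1\}$, its entries are positive wherever $\min(s,\alpha s+t)>0$ and negative wherever $\min(s,\alpha s+t)<0$.*

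**Theorem 4.2.** *Every wedge matrix of order $k$ has rank $2^{\Omega(k)}$.*

Like the bounds of Razborov and Sherstov (2010) and of Bun, Mande and Thaler (2021), our proof starts from Theorem 2.1, which makes the entries of a low-rank matrix large on average. Where those authors construct dual polynomials, we average the matrix to a function of two real variables. This function turns out to have $\Omega(k)$ bounded derivatives, however irregular the matrix is. Its signs then force it to be very flat at the corner of the wedge, and almost all probability mass lies in the flat region.

### 4.2 Averaging a wedge matrix

Let $R$ be a wedge matrix of order $k$ and rank $r$. Write its entries as $\langle u(x,y),v(w,z)\rangle$ with vectors in $\mathbb R^r$. The conditions of Definition 4.1 survive small perturbations. We may therefore assume that the row vectors are distinct, that any $r$ of them are linearly independent, and that the column vectors are non-zero. There are at least $r$ rows, so Theorem 2.1 applies to the row vectors.

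We replace each $u$ by $Au/\|Au\|$ and each $v$ by $A^{-\mathsf T}v/\|A^{-\mathsf T}v\|$. No sign changes, all vectors now have unit length, and the mean square of the entries is $1/r$.

Extend $u$ and $v$ to $[-1,1]^{2k}$ by rounding every coordinate to a nearest element of $Q$. From here on, let $x,y,w,z$ be independent and uniform on $[-1,1]^k$, and put
$$\rho=\langle u(x,y),v(w,z)\rangle,\qquad S=\langle w,x\rangle,\qquad T=\alpha\langle w,x\rangle+\langle z,y\rangle. \tag{2}$$
The rounded vectors are uniform on $Q^k$, and $|\rho|\le1$. Hence $\mathbb E|\rho|\ge\mathbb E\rho^2=1/r$. Rounding changes a coordinate by at most $2^{-b}$ and an inner product by at most $2k\,2^{-b}$. It thus changes $\min(S,T)$ by at most
$$\delta=4k\,2^{-b}.$$
This establishes the following lemma.

**Lemma 4.3.** *If there is a wedge matrix of order $k$ and rank $r$, then there are measurable maps $u,v$ from $[-1,1]^{2k}$ to the unit sphere of $\mathbb R^r$ such that $\mathbb E|\rho|\ge1/r$, and $\rho$ has the sign of $\min(S,T)$ whenever $|\min(S,T)|>\delta$.*

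We next consider the signed measure on $\mathbb R^2$ given by
$$\nu(E)=\mathbb E\big[\rho\cdot\mathbf 1\{(S,T)\in E\}\big].$$
Its smoothness depends only on the fact that $u$ and $v$ are unit vectors.

**Lemma 4.4.** *Let $u,v$ be any measurable maps from $[-1,1]^{2k}$ to the unit sphere of $\mathbb R^r$, and let $d$ be an integer with $0\le d\le k/2-2$. Then $\nu$ has a continuous density $\omega$. Moreover, there are real numbers $a_{ij}$, $i+j<d$, such that*
$$\Big|\,\omega(\sigma,\tau)-\sum_{i+j<\ell}a_{ij}\sigma^i\tau^j\Big|\le\frac{2(6L)^\ell}{\ell!} \tag{3}$$
*for all $\ell\in\{0,\dots,d\}$, all $L>0$ and all $\sigma,\tau\in[-L,L]$.*

*Proof.* Let $H$ be the complex $L^2$ space of the uniform probability measure on $[-1,1]$. For real $\xi$, define an operator on $H$ by
$$(K_\xi \phi)(x)=\frac12\int_{-1}^1e^{\mathrm i\xi xw}\phi(w)\,dw .$$
Its norm is at most $1$. Write $\hat\phi(\zeta)=\int_{-1}^1e^{\mathrm i\zeta w}\phi(w)\,dw$. For $\xi\ne0$, Plancherel's identity gives
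$$\|K_\xi\phi\|_H^2=\frac18\int_{-1}^1|\hat\phi(\xi x)|^2dx\le\frac{2\pi}{8|\xi|}\int_{-1}^1|\phi(w)|^2dw=\frac{\pi}{2|\xi|}\,\|\phi\|_H^2 .$$
With $\kappa(\xi)=\max(1,|\xi|/2)$ we thus have $\|K_\xi\|\le\kappa(\xi)^{-1/2}$.

Let $u_j$ and $v_j$ be the coordinate functions of $u$ and $v$, viewed as elements of $H^{\otimes 2k}$. With $\xi'=\xi+\alpha\eta$, the Fourier transform of $\nu$ is
$$\hat\nu(\xi,\eta)=\mathbb E\big[\rho\,e^{\mathrm i(\xi S+\eta T)}\big]=\sum_{j=1}^r\big\langle (K_{\xi'}^{\otimes k}\otimes K_\eta^{\otimes k})v_j,\ u_j\big\rangle .$$
Operator norms multiply under tensor products. Since $\sum_j\|u_j\|^2=\sum_j\|v_j\|^2=1$, the Cauchy–Schwarz inequality yields
$$|\hat\nu(\xi,\eta)|\le\kappa(\xi')^{-k/2}\,\kappa(\eta)^{-k/2}.$$

We have $|\xi|+|\eta|\le|\xi'|+2|\eta|\le6\,\kappa(\xi')\kappa(\eta)$ and $\int_{\mathbb R}\kappa^{-2}=8$. The substitution $(\xi,\eta)\mapsto(\xi',\eta)$ has Jacobian $1$. For $0\le\ell\le d$ we therefore obtain
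$$\frac1{4\pi^2}\iint(|\xi|+|\eta|)^\ell\,|\hat\nu(\xi,\eta)|\,d\xi\,d\eta\le\frac{64}{4\pi^2}\,6^\ell\le2\cdot6^\ell. \tag{4}$$
In particular $\hat\nu$ is integrable, so $\nu$ has the continuous density
$$\omega(\sigma,\tau)=\frac1{4\pi^2}\iint e^{-\mathrm i(\xi\sigma+\eta\tau)}\,\hat\nu(\xi,\eta)\,d\xi\,d\eta .$$
Replace the exponential by the first $\ell$ terms of its power series. The error is at most $|\xi\sigma+\eta\tau|^\ell/\ell!\le L^\ell(|\xi|+|\eta|)^\ell/\ell!$. Integrating, using (4) and taking real parts gives (3), with coefficients that do not depend on $\ell$ or $L$. □

### 4.3 Flatness at the corner

At the four points $(\pm\sigma,\pm\tau)$, with $\sigma,\tau>0$, a monomial is negative an even number of times. The function $\min(\sigma,\tau)$ is negative three times. A polynomial with the signs of the minimum can therefore not be dominated by one of its terms. The next lemma is a quantitative version of this observation, in the spirit of Minsky and Papert (1969). The use of comparison weights to find a dominant term is borrowed from the Wiman–Valiron method for power series (Hayman, 1974).

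**Lemma 4.5.** *Let $P(\sigma,\tau)=\sum_{i+j<d}a_{ij}\sigma^i\tau^j$ be a real polynomial, let $h,\varepsilon>0$, and put $h_p=256^{\,p}h$. Suppose that for all $0\le p,q<d$,*
$$P(h_p,h_q)\ge-\varepsilon\qquad\text{and}\qquad P(-h_p,h_q),\ P(h_p,-h_q),\ P(-h_p,-h_q)\le\varepsilon .$$
*Then $|a_{ij}|\,h^{i+j}\le2\varepsilon$ for all $i,j$.*

*Proof.* Let $M$ be the maximum of $|a_{ij}|\,h^{i+j}\,16^{\,i^2+j^2}$, and let it be attained at $(i,j)=(p,q)$. It suffices to show that $M\le2\varepsilon$. Suppose that $M>2\varepsilon$.

At each of the four points $(\pm h_p,\pm h_q)$, the term with index $(i,j)$ has absolute value
$$|a_{ij}|\,h^{i+j}\,16^{\,2ip+2jq}\le M\,16^{\,p^2+q^2}\cdot16^{-(i-p)^2-(j-q)^2},$$
with equality for $(i,j)=(p,q)$. Relative to this one term, all others together contribute at most
$$\Big(\sum_{l\in\mathbb Z}16^{-l^2}\Big)^2-1\le\Big(\frac{17}{15}\Big)^2-1<\frac12 .$$
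The four values of $P$ thus have the signs of the monomial $a_{pq}\sigma^p\tau^q$, so their product is positive. They also exceed $M/2>\varepsilon$ in absolute value. By the hypothesis, one of them is then positive and three are negative, which is a contradiction. □

We can now combine the three lemmas.

*Proof of Theorem 4.2.* Let $k$ be large, and consider a wedge matrix of order $k$ and rank $r$. Take $u,v$ from Lemma 4.3. Let $d$ be the largest even integer with $d\le k/2-2$, so that $d\ge k/3$, and take $\omega$ and the $a_{ij}$ from Lemma 4.4. By Lemma 4.3 and the continuity of $\omega$,
$$\omega\ge0\ \text{ where }\min(\sigma,\tau)>\delta,\qquad\omega\le0\ \text{ where }\min(\sigma,\tau)<-\delta. \tag{5}$$

We first use (3) very close to the origin. Put $h=2^{-20d}$. Then $h>2^{-10k}>\delta$, and $h_p\le2^{-12d}$ for $p<d$. Apply (3) with $\ell=d$ and $L=2^{-12d}$. Since $2\cdot6^d\le d!$ for large $d$, the polynomial $P=\sum_{i+j<d}a_{ij}\sigma^i\tau^j$ differs from $\omega$ by at most $\varepsilon=2^{-12d^2}$ at all points $(\pm h_p,\pm h_q)$ with $p,q<d$. By (5), it satisfies the hypothesis of Lemma 4.5. Hence
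$$|a_{ij}|\le2\varepsilon\,h^{-d/2}=2^{1-2d^2}\qquad\text{for }i+j<d/2. \tag{6}$$

We next use (3) on a large square, with $\ell=d/2$ and $L=d/100$. As $\ell!\ge(\ell/e)^\ell$, the right-hand side of (3) is at most
$$2\,(12e/100)^{d/2}\le2\cdot3^{-d/2}.$$
By (6), the polynomial in (3) is bounded on this square by $d^2\,2^{1-2d^2}d^{\,d/2}\le3^{-d/2}$. Therefore
$$|\omega|\le3^{1-d/2}\qquad\text{on }[-L,L]^2. \tag{7}$$

Finally, we split $\mathbb E|\rho|$ into three parts, according to the position of $(S,T)$.

- *Outside the square.* Each of $S$ and $T$ is a sum of at most $2k$ independent centred terms with values in $[-1,1]$. By Hoeffding's inequality and $L\ge k/300$, this part is at most $4\exp(-L^2/(4k))\le4\exp(-k/360000)$.
- *Inside the square, with $|\min(S,T)|\le\delta$.* This region has area at most $8\delta L$. Lemma 4.4 with $\rho\equiv1$ and $\ell=0$ shows that $(S,T)$ has a density bounded by $2$. This part is thus at most $16\delta L$.
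- *Inside the square, with $|\min(S,T)|>\delta$.* Here the sign of $\rho$ is determined by $(S,T)$, so this part equals the integral of $|\omega|$ over the region. By (7), it is at most $4L^2\,3^{1-d/2}$.

All three bounds decrease exponentially in $k$. Since $\mathbb E|\rho|\ge1/r$, we conclude that $r\ge2^{\Omega(k)}$. □

The theorem is tight up to the constant in the exponent. For every $W\ge2$, the construction of Beigel, Reingold and Spielman (1995) gives a bivariate polynomial of degree $O(\log W)$ that has the sign of $\min(\sigma,\tau)$ at all integer points with $1\le|\sigma|,|\tau|\le W$. Substitute the odd integers $2^{2b+1}s-1$ and $2^{2b+1}(\alpha s+t)-1$. The result is a wedge matrix whose columns are polynomials of degree $O(k)$ in the $2k$ coordinates of $(x,y)$. Its rank is therefore $2^{O(k)}$. Its entries are also negative where the minimum is zero.

### 4.4 Halfspaces and communication

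The *unbounded-error communication complexity* $\mathrm{UPP}(f)$ of a two-party function $f$ is the least cost of a private-coin protocol that is correct with probability greater than $1/2$ on every input. Paturi and Simon (1986) showed that it equals the binary logarithm of the sign-rank of $f$, up to an additive constant. The class $\mathrm{UPP}^{cc}$ consists of the problems of polylogarithmic complexity. We write $f\wedge f$ for the conjunction of two copies of $f$ on disjoint inputs.

**Corollary 4.6.**

1. *The class of intersections of two halfspaces has dimension at least $2^{\Omega(m)}$ on $\mathbb R^m$, and at least $2^{\Omega(\sqrt m)}$ on $\{\pm1\}^m$.*
2. *There is an explicit family of functions $f$ on $N$-bit inputs with $\mathrm{UPP}(f)=O(\log N)$ and $\mathrm{UPP}(f\wedge f)=\Theta(\sqrt N)$. In particular, $\mathrm{UPP}^{cc}$ is not closed under intersection.*

*Proof.* Each column $(w,z)$ defines the intersection $\{\langle w,x\rangle>0\}\cap\{\langle z,y\rangle>0\}$ in $\mathbb R^{2k}$. A representation of these sets in dimension $r$ gives a wedge matrix with $\alpha=0$ and rank at most $r$. Both inner products are also linear in the $2kb=22k^2$ digits of $(x,y)$. The first claim follows with $k=\lfloor m/2\rfloor$ and $k=\lfloor\sqrt{m/22}\rfloor$, respectively.

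For the second claim, let $f(x,w)$ indicate whether $\langle w,x\rangle>0$, for $x,w\in Q^k$. Each party holds $N=11k^2$ bits. The matrix $\langle w,x\rangle-2^{-2b-1}$ has the signs of $f$ and rank at most $k+1$. The sign-rank of $f\wedge f$ is $2^{\Theta(k)}$, by Theorem 4.2 and the construction following its proof. □

The corresponding separation of Bun, Mande and Thaler (2021) is $O(\log N)$ against $\Theta(\log^2N)$.

## 5 Separating multi-dimensional from one-dimensional classifiers

We now return to classifiers. We first consider all classifiers with a given graph, and then a single classifier.

### 5.1 Classifiers with a given graph

The construction of Section 3 can be carried out in any graph in which two class variables with many features are connected.

**Theorem 5.1.** *Let $G$ be the graph of a multi-dimensional classifier. Let $A_1$ and $A_2$ be disjoint sets of class variables that are each connected in the interaction graph and are joined by an edge of that graph. Suppose that each of the two sets contains a variable with at least $\mu$ feature children, and put $n'=|A_1|+|A_2|$. Let $g$ be a question that is not constant on the four assignments obtained from some assignment $c^\circ$ by negating $A_1$, $A_2$, both or neither. Then*
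$$\dim(G,g)\ge2^{\Omega(\sqrt{\mu-n'})}.$$

*Proof.* Put $D_i=c_i^\circ C_i$. In each of the four assignments, the $D_i$ have a common value on $A_1$, a common value on $A_2$, and the value $1$ elsewhere. We name an assignment by its two common values. The question $g$ is non-constant on some three of the four assignments. By replacing $c^\circ$ with another of the four, we may assume that the omitted one is $(+,-)$.

Choose spanning trees of $A_1$ and $A_2$ in the interaction graph, and let $E$ be the set of their edges. Choose also an edge between some $C_p\in A_1$ and some $C_q\in A_2$. For each of these $n'-1$ edges that is not an arc of $G$, reserve a common feature child of its ends.

Let $C_{j_1}\in A_1$ and $C_{j_2}\in A_2$ each have at least $\mu$ feature children. Put $k=\lfloor\sqrt{(\mu-n')/22}\rfloor$ and $b=11k$. We can then choose two disjoint sets of $kb$ unreserved features, consisting of children of $C_{j_1}$ and of $C_{j_2}$ respectively. For $x,y\in Q^k$, let $f_{x,y}$ be the instance in which these two sets hold the digits of $x$ and of $y$, and all other features equal $1$.

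For $w,z\in Q^k$, let $s=\langle w,x\rangle$ and $t=\langle z,y\rangle$, and consider the score
$$\Psi=\tfrac12(D_{j_1}s+D_{j_2}t)+2k\Big(\sum_{\{C_i,C_l\}\in E}D_iD_l+\sum_{C_i\notin A_1\cup A_2}D_i-(1+D_p)(1-D_q)\Big).$$
Expand this expression, and multiply each product of two class variables that are not joined by an arc by its reserved feature. The score is unchanged on the instances $f_{x,y}$, and it now has the form required by Lemma 3.2. Let $B_{w,z}$ be the resulting classifier.

The first term of $\Psi$ lies in $[-k,k]$. The second term is maximal exactly at $(+,+)$, $(-,+)$ and $(-,-)$, and is smaller by at least $4k$ everywhere else. Only these three assignments can maximise $\Psi$, and their leads are those of Table 1.

On these assignments, $g$ or $-g$ is positive for exactly one; we may assume that it is $g$. The answer of $B_{w,z}$ at $f_{x,y}$ is then the sign of the lead of that assignment, whenever this lead is non-zero. A representation in dimension $r$ thus gives a matrix of rank at most $r$ with these signs.

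For the first lead in Table 1, this is a wedge matrix with $\alpha=1$. For the second, it becomes a wedge matrix with $\alpha=0$ when $w$ is negated. For the third, it becomes one with $\alpha=1$ when $w$ and $z$ are negated and $(x,w)$ is exchanged with $(y,z)$. These operations only permute rows and columns, so Theorem 4.2 gives $r\ge2^{\Omega(k)}$. □

**Corollary 5.2.** *Suppose that every class variable of $G$ has a neighbour in the interaction graph and at least $\mu$ feature children. Then $\dim(G,g)\ge2^{\Omega(\sqrt\mu)}$ for every non-constant question $g$. In particular, $\dim(G_m,g)\ge2^{\Omega(\sqrt m)}$. If the features of $G_m$ are instead real-valued and conditionally Gaussian with unit variance, then $\dim(G_m,g)\ge2^{\Omega(m)}$.*

*Proof.* At some assignment, $g$ changes when a single variable is negated. Let $A_1$ consist of this variable and $A_2$ of one of its neighbours, and apply Theorem 5.1.

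For the Gaussian case, put $k=m/2$. Rename the class values so that $g$ is non-constant on the assignments of Table 1. Give the features $x_i$ and $y_i$ the means $C_1w_i/2$ and $C_2z_i/2$, and let the class prior be proportional to $\exp(-2k(1+C_1)(1-C_2))$. Up to terms that do not involve the class variables, the log-density is (1) with $\Lambda=2k$. On restricting $x,y,w,z$ to $Q^k$, we obtain a wedge matrix as before. □

For $G_m$, these bounds also hold if a question is answered by the value of $g$ that has the larger posterior probability. Indeed, for every $\lambda>0$ there is a classifier with graph $G_m$ whose posterior is proportional to $e^{\lambda\Psi}$. For binary features this is because $\sum_{F=\pm1}e^{\beta FC}$ does not depend on $C$. For Gaussian features we scale the means and the log-prior. When $\lambda$ is large, the maximisers of $\Psi$ carry more than half of the posterior mass at each of the finitely many instances used.

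With naive features, Theorem 5.1 has a converse. It identifies the quantity that governs the cost of splitting off a class variable.

**Theorem 5.3.** *Let $G$ have $m$ naive features, and let the component of $C_i$ in the interaction graph have $n'$ variables. List the numbers of feature children of these variables in non-increasing order, and let $\mu$ be the second entry, with $\mu=0$ if $n'=1$. Then*
$$\dim(G,C_i)\le(m+1)\,2^{(n'-1)\mu},$$
*and $\dim(G,C_i)\ge2^{\Omega(\sqrt{\mu-n'})}$ once $\mu-n'$ is sufficiently large. In a family of such graphs with a bounded number of class variables, $\dim(G,C_i)$ is therefore at most quasi-polynomial in $m$ if and only if $\mu$ is at most polylogarithmic in $m$.*

*Proof.* For the lower bound, take a spanning tree of the component. Delete an edge on the path between the two variables with the most feature children. The two resulting parts satisfy the conditions of Theorem 5.1 for $g=C_i$.

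For the upper bound, note that the posterior factorises over the components of the interaction graph. We may thus restrict attention to the component of $C_i$. Let $C^*$ be a variable of this component with the most feature children, and let $Z$ be the set of feature children of its other variables. Then $|Z|\le(n'-1)\mu$, and the feature children of $C^*$ outside $Z$ have no other parent.

Fix the values of $Z$. For each value of $C^*$, the best assignments to the rest of the component do not depend on the remaining features. Which value of $C^*$ wins is decided by the sign of an affine function of these features. Wherever the answer for $C_i$ is defined, it is hence given by the sign of this function, by the opposite sign, or by a constant. It therefore suffices to let $\varphi(f)$ consist of the products of $1,f_1,\dots,f_m$ with the indicators of the assignments to $Z$. □

### 5.2 A single classifier

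So far the transformation was fixed before the parameters. We now let the one-dimensional classifier be designed with full knowledge of them, within a broad family of models.

A *product function* has the form $\prod_j\phi_j(f_j)$, with arbitrary real functions $\phi_j$. Many classifiers decide by the sign of a sum of product functions. Apart from a possible constant term, there is one such function for:

- each table entry of a Bayesian network classifier without hidden variables;
- each leaf in a weighted vote of decision trees that test single features;
- each component, when both classes are modelled by mixtures of product distributions;
- each centre of a Gaussian kernel machine.

**Theorem 5.4.** *For every $m$ of the form $484k^3$, there is a fully tree-augmented classifier with two binary class variables and $m$ binary features, each with one class parent, that has the following property. Every sum of product functions whose signs give its answers to one of the questions $C_1$, $C_2$ or $C_1C_2$ has $2^{\Omega(m^{1/3})}$ terms.*

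*Proof.* Let $b=11k$. For $j\in\{1,2\}$, $1\le i\le k$ and $1\le p,q\le b$, introduce two features $U_{jipq}$ and $W_{jipq}$ with class parent $C_j$. This gives $4kb^2=m$ features. Arrange them in a directed path in which each $U_{jipq}$ immediately precedes $W_{jipq}$, and add the arc $C_1\to C_2$. Apply Lemma 3.2 to the score (1) with $\Lambda=2k$ and
$$s=\sum_{i,p,q}2^{-p-q}\,U_{1ipq}W_{1ipq},\qquad t=\sum_{i,p,q}2^{-p-q}\,U_{2ipq}W_{2ipq}.$$

Given $x,y,w,z\in Q^k$, let $U_{1ipq}$ and $U_{2ipq}$ be the $p$-th digits of $x_i$ and $y_i$. Let $W_{1ipq}$ and $W_{2ipq}$ be the $q$-th digits of $w_i$ and $z_i$. Then $s=\langle w,x\rangle$ and $t=\langle z,y\rangle$.

On these instances, a product function is a function of $(x,y)$ times a function of $(w,z)$. A sum of $r$ product functions is thus a matrix of rank at most $r$. Each of the three questions singles out one row of Table 1. As in the proof of Theorem 5.1, the matrix is a wedge matrix up to sign and reordering, and so $r\ge2^{\Omega(k)}$. □

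## 6 Conclusion

We have quantified the observation of Van der Gaag and De Waal that separate classifiers miss the interactions between classes. For two interacting binary class variables, the joint decision takes a linear number of parameters. An exact linear representation of either decision, valid for all parameter values, takes dimension $2^{\Omega(\sqrt m)}$ with binary features and $2^{\Omega(m)}$ with Gaussian features. The underlying sign-rank bound also shows that $\mathrm{UPP}^{cc}$ is not closed under intersection.

Three questions remain open. Although Theorem 4.2 is tight for wedge matrices, we do not know whether the exponent $\sqrt m$ is optimal for intersections of two halfspaces on the Boolean cube. Over $\mathbb R^m$ we do not know whether their dimension is finite for every $m$, a problem discussed by Hatami *et al.* (2022). Finally, our proof uses weights with many digits and instances very close to the decision boundary. It would be valuable to know what dimension is needed when a small error probability is allowed.

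## References

[1] Babai, L., P. Frankl and J. Simon (1986). Complexity classes in communication complexity theory. In: *Proceedings of the 27th Symposium on Foundations of Computer Science*, pp. 337–347.

[2] Beigel, R., N. Reingold and D. Spielman (1995). PP is closed under intersection. *Journal of Computer and System Sciences*, 50, pp. 191–202.

[3] Bun, M., N.S. Mande and J. Thaler (2021). Sign-rank can increase under intersection. *ACM Transactions on Computation Theory*, 13(4).

[4] Dembczyński, K., W. Waegeman, W. Cheng and E. Hüllermeier (2012). On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88, pp. 5–45.

[5] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, pp. 612–625.

[6] Van der Gaag, L.C. and P.R. de Waal (2006). *Multi-dimensional Bayesian Network Classifiers*. Technical Report UU-CS-2006-056, Utrecht University.

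[7] Hatami, H., P. Hatami, W. Pires, R. Tao and R. Zhao (2022). Lower bound methods for sign-rank and their limitations. In: *Proceedings of APPROX/RANDOM 2022*.

[8] Hayman, W.K. (1974). The local growth of power series: a survey of the Wiman–Valiron method. *Canadian Mathematical Bulletin*, 17, pp. 317–358.

[9] Minsky, M. and S. Papert (1969). *Perceptrons*, MIT Press, Cambridge, MA.

[10] Nakamura, A., M. Schmitt, N. Schmitt and H.U. Simon (2005). Inner product spaces for Bayesian networks. *Journal of Machine Learning Research*, 6, pp. 1383–1403.

[11] Paturi, R. and J. Simon (1986). Probabilistic communication complexity. *Journal of Computer and System Sciences*, 33, pp. 106–123.

[12] Razborov, A.A. and A.A. Sherstov (2010). The sign-rank of AC⁰. *SIAM Journal on Computing*, 39, pp. 1833–1855.

[13] Read, J., B. Pfahringer, G. Holmes and E. Frank (2021). Classifier chains: a review and perspectives. *Journal of Artificial Intelligence Research*, 70, pp. 683–718.

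[14] Sherstov, A.A. (2013a). The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, pp. 2329–2374.

[15] Sherstov, A.A. (2013b). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33, pp. 73–96.

[16] Varando, G., C. Bielza and P. Larrañaga (2016). Decision functions for chain classifiers based on Bayesian networks for multi-label classification. *International Journal of Approximate Reasoning*, 68, pp. 164–178.
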